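# TWO RAYS AND THE PLASTIC NUMBER: RIGIDITY OF NCP FUNCTIONS GENERATED BY INVERTIBLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the function $\phi_h(a,b)=h^{-1}(h(|a|)+h(|b|))-a-b$ reveals along finitely many rays. If it is linear along two rays of slopes $1\le c_1<c_2$, then $h$ is a multiple of a power, unless $c_2=c_1^4$. This exception is governed by the plastic number $\rho$. For strictly convex $C^1$ generators, we list the possible sets of slopes along which $\phi_h$ has a directional derivative at the origin, and we characterize semismoothness. For such generators that are also doubling at zero, superlinear Newton steps on two scalar problems $F(x)=c_1x$ and $F(x)=c_2x$ imply superlinear steps at every R-regular solution of every $C^1$ complementarity problem. The only pairs for which this implication fails are $(c,c^4)$ with $1<c\le\rho$.

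*2020 Mathematics Subject Classification.* 90C33, 49J52, 39B22, 26A12.

*Key words and phrases.* NCP function, Fischer-Burmeister, semismoothness, Newton's method, plastic number.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
An NCP function is a map $\phi:\mathbb R^2\to\mathbb R$ whose zero set is the union of the two nonnegative half-axes. It turns the NCP into the equations $\phi(x_i,F_i(x))=0$. Standard choices are the Fischer-Burmeister function [10] and its generalization [6],
$$\phi_p(a,b)=\|(a,b)\|_p-a-b,\qquad p>1.$$
These functions are semismooth, and Newton's method for them is superlinear at regular solutions [8, 9, 15]. At an index with $x_i=F_i(x)=0$, this rests on the linearity of $\phi_p$ along every ray from the origin.

Lee, Hu and Chen [13] replaced the power $t^p$ by an invertible function. We call an increasing homeomorphism $h$ of $[0,\infty)$ a *generator*, and put
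$$S_h(a,b)=h^{-1}\big(h(|a|)+h(|b|)\big),\qquad \phi_h(a,b)=S_h(a,b)-a-b.$$
Let $\mathcal H$ be the class of $C^1$ generators with strictly increasing derivative. By [13, Proposition 3.3], $\phi_h$ is an NCP function for $h\in\mathcal H$. The semismoothness of these functions was left open there. It was studied in [2] for a related construction based on the $p$-norm, and operations similar to $S_h$ were used for smoothing in [11].

Passing from $t^p$ to $h$ keeps the associativity of the $p$-norm and gives up its homogeneity. By Bohnenblust's theorem [5], linearity along *all* rays forces $h(t)=Ct^p$. We therefore ask:

> Along how many rays can $\phi_h$ behave like $\phi_p$ without doing so along all of them? In particular, can finitely many test problems certify a generator for Newton's method?

In this paper we answer this for three kinds of behavior: linearity (Corollary 3.4), directional differentiability for $h\in\mathcal H$ (Proposition 4.3), and superlinear Newton steps for doubling $h\in\mathcal H$ (Proposition 5.1). Here *doubling* means
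$$\limsup_{t\downarrow0}h(2t)/h(t)<\infty,$$
a condition satisfied by every example in [13]. By symmetry, we consider only slopes $c\ge1$. Each answer has an exceptional case coming from the plastic number $\rho=1.3247\ldots$, which satisfies
$$1+\rho=\rho^3,\qquad 1+\rho^4=\rho^5. \tag{1.1}$$
Proposition 4.1 and Remark 4.2 also settle the semismoothness question for the functions of [13, Proposition 3.3].

The determination of associative functions from their sections has been studied for triangular norms [3]. Our two main tools come from elsewhere. One is the Lau–Rao theorem [12], which by itself gives rigidity from one ray when the dilations involved are incommensurable. The other is a consequence of Ljunggren's theorem [14], used by Rao, Ruan and Wang [16] for Cantor sets; see also [1]. The rescaling arguments follow the practice of regular variation [4].

## 2. A specific NCP function and two lemmas

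Our motivation is the generator
$$h(t)=t^2\left(1+\varepsilon\sin\frac{4\pi\ln t}{\ln\rho}\right),$$
which lies in $\mathcal H$ for small $\varepsilon>0$. With $r=\sqrt\rho$ we have $h(rt)=\rho h(t)$. Hence (1.1) gives
$$h(t)+h(rt)=h(r^3t),\qquad h(t)+h(r^4t)=h(r^5t).$$
So $\phi_h$ equals the Fischer-Burmeister function on the rays of slopes $r$ and $r^4$. We shall see that it has no directional derivative at the origin along any other slope $c\ge1$.

Let $\partial$ denote the Clarke subdifferential [7]. A locally Lipschitz function $\phi$ is *semismooth* at $\bar z$ if it is directionally differentiable there and
$$\sup_{v\in\partial\phi(z)}|\phi(z)-\phi(\bar z)-\langle v,z-\bar z\rangle|=o(\|z-\bar z\|).$$
Convex functions, $C^1$ functions and their compositions are semismooth [9, Section 7.4].

For $h\in\mathcal H$ and $z=(a,b)\ne0$, write $S=S_h(z)$ and
$$E(z)=\frac{|a|h'(|a|)+|b|h'(|b|)}{h'(S)}-S,\qquad B(z)=1-\frac{h'(\min\{|a|,|b|\})}{h'(S)}>0.$$

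**Lemma 2.1.** *Let $h\in\mathcal H$. Then the following hold.*

(a) *$S_h$ is 1-Lipschitz in each variable, and $\|z\|_\infty\le S_h(z)\le\|z\|_1$.*

(b) *Every $(\alpha,\beta)\in\partial\phi_h(z)$ has $\alpha,\beta\le0$. If $z\neq0$, then*
$$|\alpha+\beta|\ge B(z),\qquad \alpha a+\beta b-\phi_h(z)=E(z).$$

(c) *$\phi_h$ is semismooth away from the origin. It is semismooth at the origin if and only if it is directionally differentiable there and $E(z)=o(\|z\|)$.*

*Proof.* Away from the origin, $S_h$ is a $C^1$ function of the convex function $h(|a|)+h(|b|)$. The chain rule gives
$$\alpha=\xi/h'(S)-1, \tag{2.1}$$
where $\xi=\operatorname{sgn}(a)h'(|a|)$ if $a\ne0$, and $|\xi|\le h'(0)$ if $a=0$. The same holds for $\beta$. Since $S\ge\|z\|_\infty$ and $h'$ increases, all the assertions follow. □

We use two standard facts. A locally bounded sequence of convex functions on an open interval has a locally uniformly convergent subsequence, and if the terms and the limit are differentiable, the derivatives also converge locally uniformly [17, Theorems 10.9 and 25.7]. Monotone functions that converge pointwise to a continuous function on a compact interval converge uniformly.

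**Lemma 2.2.** *Let $h\in\mathcal H$ be doubling, let $0<t_j\to0$, and put $h_j(t)=h(t_jt)/h(t_j)$.*

(a) *Along a subsequence, $h_j$ converges locally uniformly to a convex generator $w$, and $S_h(t_jz)/t_j\to S_w(z)$. We call such a $w$ a* limit *of $h$.*

(b) *Suppose $t_j=S_h(z_j)$ and $h_j(t)\to t^p$. Then $\|z_j\|_p/t_j\to1$ and $E(z_j)=o(t_j)$. If $p>1$, then $\liminf B(z_j)>0$.*

*Proof.* (a) For each $t>0$, doubling keeps $h_j(t)$ bounded and bounded away from zero. Also $h_j(t)\le t$ on $[0,1]$. A subsequence therefore converges to a convex $w$ that vanishes only at $0$, and such a function is a generator. The inverses converge as well, and $S_h(t_jz)/t_j=S_{h_j}(z)$.

(b) Let $a_j,b_j\in[0,1]$ be the absolute values of the coordinates of $z_j/t_j$. Then $h_j(a_j)+h_j(b_j)=1$, so $a_j^p+b_j^p\to1$. Moreover,
$$\frac{E(z_j)}{t_j}=\frac{a_jh_j'(a_j)+b_jh_j'(b_j)-h_j'(1)}{h_j'(1)},\qquad B(z_j)=\frac{h_j'(1)-h_j'(\min\{a_j,b_j\})}{h_j'(1)}. \tag{2.2}$$
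The increasing functions $th_j'(t)$ tend to $pt^p$ uniformly on $[0,1]$, so $E(z_j)/t_j\to0$. For $\tau\in(2^{-1/p},1)$ we eventually have $\min\{a_j,b_j\}<\tau$. Thus $\liminf B(z_j)\ge1-\tau^{p-1}$. □

## 3. NCP functions that are linear along two rays

For $c\ge1$, the function $\phi_h(t,ct)$ is linear in $t\ge0$ exactly when $h$ solves
$$w(t)+w(ct)=w(\lambda t),\qquad t>0, \tag{3.1}$$
for some $\lambda>c$.

**Lemma 3.1** (Lau–Rao). *Let $\lambda>c\ge1$, and let $p>0$ be the unique number with $1+c^p=\lambda^p$. If $w:(0,\infty)\to[0,\infty)$ is a continuous solution of (3.1), then $w(t)/t^p$ is invariant under $t\mapsto ct$ and $t\mapsto\lambda t$.*

*Proof.* The theorem of [12], for a measure with at most two atoms, says the following. If $y_1,y_2>0$ and a continuous $v\ge0$ satisfies $v(x)=v(x+y_1)+v(x+y_2)$ on $[0,\infty)$, then $e^{px}v(x)$ has periods $y_1$ and $y_2$, where $e^{-py_1}+e^{-py_2}=1$. Apply it to $v(x)=w(Te^{-x})$, with $y_1=\ln\lambda$, $y_2=\ln(\lambda/c)$ and $T>0$ arbitrary. □

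The next fact is contained in the classification of two-branch Cantor sets in [16]. We include its derivation.

**Lemma 3.2.** *Suppose $\theta>1$, $1+\theta^k=\theta^m$ and $1+\theta^l=\theta^n$, where $k,l,m,n$ are integers with $0\le k<l$. Then $(k,m,l,n)=(d,3d,4d,5d)$ and $\theta^d=\rho$ for some integer $d\ge1$.*

*Proof.* The second equation makes $\theta$ an algebraic unit. Hence $\theta^m\neq2$, and so $k\ge1$. Put $d=\gcd(k,m)$. By [14, Theorem 3], $x^m-x^k-1$ is irreducible over $\mathbb Q$, or is an irreducible polynomial times $x^{2d}\pm x^d+1$. In either case the irreducible polynomial is the minimal polynomial $P$ of $\theta$.

If $|\zeta|=\theta$ and $\zeta^m=\zeta^k+1$, then equality holds in the triangle inequality, so $\zeta^k=\theta^k$ and $\zeta^m=\theta^m$. It follows that $P$ has exactly $d$ roots of modulus $\theta$. The same argument for the second trinomial gives $\gcd(l,n)=d$. Replacing $\theta$ by $\theta^d$, we may assume $d=1$.

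Since $m<n$, we now have
$$x^n-x^l-1=(x^m-x^k-1)(x^2\pm x+1).$$
Evaluation at $x=1$ shows that the sign is minus. Expanding gives
$$x^l+x^m+x^{k+1}+x=x^{m+1}+x^{k+2}+x^k+x^2.$$
The term $x$ forces $k=1$. Then $m=3$, $l=4$ and $n=5$. □

**Proposition 3.3.** *Let $1\le c_1<c_2$ and $\lambda_i>c_i$. Suppose a continuous $w\ge0$ on $(0,\infty)$, not identically zero, solves (3.1) for both pairs $(c_i,\lambda_i)$. Then one of the following holds:*

(a) *$w(t)=Ct^p$ with $C,p>0$;*

(b) *$(\lambda_1,c_2,\lambda_2)=(c_1^3,c_1^4,c_1^5)$ and $w(c_1t)=\rho\,w(t)$.*

*Proof.* Lemma 3.1 gives exponents $p_1,p_2$ such that each $w(t)/t^{p_i}$ is periodic in $\ln t$. Each quotient is bounded, and is a positive constant along some two-sided geometric sequence. Hence $p_1=p_2=:p$.

The dilations preserving $w(t)/t^p$ form a closed subgroup of $(0,\infty)$ containing $c_i$ and $\lambda_i$. If it is the whole group, (a) holds. Otherwise it is $r^{\mathbb Z}$ for some $r>1$, and $(c_1,\lambda_1,c_2,\lambda_2)=(r^k,r^m,r^l,r^n)$. Since $1+c_i^p=\lambda_i^p$, Lemma 3.2 with $\theta=r^p$ gives (b). □

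Let $L_h$ be the set of $c\ge1$ for which $\phi_h(t,ct)$ is linear in $t\ge0$. Three slopes $c_1<c_2<c_3$ cannot satisfy $c_2=c_1^4=c_3$, so we obtain the following.

**Corollary 3.4.** *If a generator $h$ is not of the form $Ct^p$, then $L_h$ is empty, a single point, or a pair $\{c,c^4\}$.*

**Example 3.5.** Let $1<r<\theta$ and $p=\ln\theta/\ln r$, and put
$$h(t)=t^p\left(1+\varepsilon\sin\frac{2\pi\ln t}{\ln r}\right).$$
Since $h''(t)=t^{p-2}(p(p-1)+O(\varepsilon))$, this is a doubling member of $\mathcal H$ for small $\varepsilon>0$. It satisfies $h(rt)=\theta h(t)$, and hence
$$\phi_h(rz)=r\phi_h(z). \tag{3.2}$$
By Lemma 3.1, $c\in L_h$ if and only if $c=r^k$ for an integer $k\ge0$ with $1+\theta^k\in\theta^{\mathbb Z}$. Lemma 3.2 then gives the following.

1. For $\theta=3$, $L_h=\emptyset$.
2. For $\theta=2$, $L_h=\{1\}$.
3. Let $c>1$. The root $\theta>1$ of $x^{k+1}=x^k+1$ satisfies $\theta^k=1/(\theta-1)\to\infty$ as $k\to\infty$. Choose $k\ge5$ with $\theta^k>c$, and put $r=c^{1/k}$. Then $L_h=\{c\}$.
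4. For $\theta=\rho$ and $r=c\in(1,\rho)$, $L_h=\{c,c^4\}$.

## 4. Semismoothness and directional derivatives

**Proposition 4.1.** *Let $h\in\mathcal H$ and $f=h^{-1}$. Then $\phi_h$ is semismooth if and only if, for some $p\in[1,\infty]$,*
$$\lim_{u\downarrow0}\frac{f'(su)}{f'(u)}=s^{1/p-1}\qquad\text{for all }s>0. \tag{4.1}$$
*In that case its directional derivative at the origin is $\|(a,b)\|_p-a-b$.*

*Proof.* Put $R(u)=f(u)h'(f(u))$, which equals $f(u)/f'(u)$ for $u>0$. This function increases and $R(0)=0$. With $u=h(|a|)$ and $v=h(|b|)$,
$$\frac{E(z)}{S}=\frac{R(u)+R(v)}{R(u+v)}-1. \tag{4.2}$$

"⇐" By l'Hôpital's rule, $f(su)/f(u)\to s^{1/p}$. Hence $R(su)/R(u)\to s$, uniformly for $s\in[0,1]$ by monotonicity. So (4.2) gives $E(z)=o(\|z\|)$.

If $p<\infty$, the convergence of $f(su)/f(u)$ is also uniform on $[0,1]$. Therefore $(|a|/S)^p+(|b|/S)^p\to1$ as $z\to0$. If $p=\infty$, then
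$$1\ge\frac{\|z\|_\infty}{S}\ge\frac{f((u+v)/2)}{f(u+v)}\to1.$$
In both cases $S_h(z)/\|z\|_p\to1$, and Lemma 2.1(c) applies.

"⇒" By (4.2) and induction, $R(ku)/R(u)\to k$ for every positive integer $k$. Thus $R(su)/R(u)\to s$ for rational $s>0$, and for all $s>0$ by monotonicity.

Next, $f((k+1)u)=S_h(f(u),f(ku))$. Since $S_h$ is Lipschitz and directionally differentiable at the origin, induction shows that
$$\nu_k=\lim_{u\downarrow0}f(ku)/f(u)\in[1,k]$$
exists for every $k$. The sequence $\nu_k$ is nondecreasing and $\nu_{kl}=\nu_k\nu_l$. Write $\nu_2=2^{1/p}$. Comparing $k^i$ with the neighboring powers of $2$ and letting $i\to\infty$ gives $\nu_k=k^{1/p}$. As before, $f(su)/f(u)\to s^{1/p}$ for all $s>0$. Since $f'=f/R$, (4.1) follows. □

**Remark 4.2.** The other two families in [13] are $S_h(a,b)-\max\{a,b\}$ and $S_h(a,b)-g(b)a-g(a)b$. For $h\in\mathcal H$ and $g\in C^1$, they differ from $\phi_h$ by semismooth functions, so (4.1) is their criterion too.

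Concave generators are also allowed in [13]. If $h$ is concave and $C^1$ on $(0,\infty)$, then $\phi_h$ is semismooth exactly when $h'(0+)<\infty$. In that case $h$ and $h^{-1}$ extend to $C^1$ functions on $\mathbb R$. Otherwise $(S_h(1,b)-1)/b\to\infty$ as $b\downarrow0$, so $\phi_h$ is not locally Lipschitz.

Let $D_h$ be the set of $c\ge1$ for which $\phi_h$ has a directional derivative at the origin in the direction $(1,c)$.

**Proposition 4.3.** *Let $h\in\mathcal H$. Then the following hold.*

(a) *If $h$ is doubling, then either $\phi_h$ is semismooth and $D_h=[1,\infty)$, or $D_h$ is empty, a single point, or a pair $\{c,c^4\}$ with $1<c<\rho$.*

(b) *If $h$ is not doubling, then $D_h$ is empty or a half-line $[r,\infty)$ with $r\ge1$.*

(c) *Every set listed above equals $D_h$ for some $h\in\mathcal H$.*

*Proof.* For $c\in D_h$, put $\lambda(c)=\lim_{t\downarrow0}S_h(t,ct)/t\ge c$.

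(a) If $D_h$ is none of the listed finite sets, it contains $c_1<c_2$ with $c_2\ne c_1^4$ or $c_1\ge\rho$. By Lemma 2.2(a), every limit $w$ of $h$ solves (3.1) for both pairs $(c_i,\lambda(c_i))$. Positivity of $w$ gives $\lambda(c_i)>c_i$.

We apply Proposition 3.3. In its alternative (b), we have $w(c_1t)=\rho w(t)\le c_1w(t)$. Since $w(t)/t$ is nondecreasing, it is then constant. So $w(t)=t^p$ in either alternative. The equation $1+c_1^p=\lambda(c_1)^p$ shows that $p$ is the same for all limits. By Lemma 2.2(b), $S_h(z)/\|z\|_p\to1$ and $E(z)=o(\|z\|)$. Hence $\phi_h$ is semismooth.

(b) Suppose $c<\mu<\lambda(c)$. Then $h(\mu t)\le h(t)+h(ct)\le2h(ct)$ for small $t$, and iteration shows that $h$ is doubling. So in the present case,
$$D_h=\{c\ge1:\ S_h(t/c,t)/t\to1\text{ as }t\downarrow0\}. \tag{4.3}$$
By monotonicity, this set contains all numbers above any of its elements. It is closed by Lemma 2.1(a).

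(c) In Example 3.5, (3.2) makes $\phi_h(t,ct)/t$ periodic in $\ln t$, so $D_h=L_h$. This gives all the finite sets. The generator $t^2$ gives $[1,\infty)$, and the next example gives the other half-lines. □

**Example 4.4.** For $r>1$, let
$$h(t)=\sum_{i\ge0}\frac{(t-r^{-i})_+^2}{i!}\in\mathcal H.$$
Shifting the index shows that, for $m\geq1$,
$$h(t/r)\le h(t)/m,\qquad h'(t/r)\le h'(t)/m\qquad(0<t\le r^{-m}). \tag{4.4}$$
Thus $h$ is not doubling. By convexity, $S_h(t/r,t)/t\le1+h(t/r)/h(t)\to1$, so $r\in D_h$.

Uniformly for $\tau\in[1,r]$, we have
$$m!\,r^{2m}h(\tau r^{-m})\to(\tau-1)^2,\qquad m!\,r^mh'(\tau r^{-m})\to2(\tau-1). \tag{4.5}$$
If $1\le c<r$ and $\tau>1$ is close to $1$, it follows that
$$r^mS_h(\tau r^{-m},c\tau r^{-m})\to1+\sqrt{(\tau-1)^2+(c\tau-1)^2}>c\tau.$$
By (4.3), $c\notin D_h$. Hence $D_h=[r,\infty)$.

## 5. Two test problems for Newton's method

Let $h\in\mathcal H$, let $F$ be $C^1$, and put $z_i=(x_i,F_i(x))$. A *Newton step* $x\mapsto x^+$ solves
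$$\big(\alpha_ie_i+\beta_i\nabla F_i(x)\big)^T(x^+-x)=-\phi_h(z_i),\qquad i=1,\dots,n, \tag{5.1}$$
where $(\alpha_i,\beta_i)$ is any nonzero element of $\partial\phi_h(z_i)$. By Lemma 2.1(b), the word "nonzero" matters only when $z_i=0$.

For a solution $x^*$, put $M=F'(x^*)$, $I=\{i:x_i^*>0\}$ and $J=\{i:x_i^*=F_i(x^*)=0\}$. The solution is *R-regular* if $M_{II}$ is nonsingular and $M_{JJ}-M_{JI}M_{II}^{-1}M_{IJ}$ is a P-matrix.

The scalar problem $F(x)=cx$, with $c\ge1$, has the R-regular solution $0$. With $\chi_c(x)=-\phi_h(x,cx)$, its Newton step from $x>0$ is
$$N_c(x)=x-\frac{\chi_c(x)}{\chi_c'(x)}=-\frac{E(x,cx)}{\chi_c'(x)},\qquad B(x,cx)\le\chi_c'(x)\le1+c. \tag{5.2}$$
We say that $h$ *passes the test* $c$ if $N_c(x)=o(x)$ as $x\downarrow0$.

**Proposition 5.1.** *Let $h\in\mathcal H$ be doubling. Let $1\le c_1<c_2$, and suppose that $c_2\ne c_1^4$ or $c_1>\rho$. Then the following are equivalent.*

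(i) *$h$ passes the tests $c_1$ and $c_2$.*

(ii) *$E(z)=o(\|z\|B(z))$ as $z\to0$.*

(iii) *For every $n$, every $C^1$ map $F$ and every R-regular solution $x^*$, the system (5.1) is nonsingular near $x^*$, and $\|x^+-x^*\|=o(\|x-x^*\|)$ uniformly in the choice of subgradients.*

*Proof.* (i) ⇒ (ii). Let $0\neq z_j\to0$ and $t_j=S_h(z_j)$. It suffices to show that $E(z_j)/(t_jB(z_j))\to0$ along a subsequence. We may assume $h_j\to w$, as in Lemma 2.2.

The tests say that $x\chi_{c_i}'(x)/\chi_{c_i}(x)\to1$. Integration gives
$$\chi_{c_i}(t_jt)/\chi_{c_i}(t_j)\to t\qquad(t>0). \tag{5.3}$$
Hence $\phi_w(t,c_it)=t\phi_w(1,c_i)$, so $c_1,c_2\in L_w$. Convexity gives $w(c_1t)\ge c_1w(t)$. Alternative (b) of Proposition 3.3 would therefore require $c_2=c_1^4$ and $c_1\le\rho$. Thus $w(t)=t^p$ with $p\ge1$.

Case (1): $p>1$. The conclusion follows from Lemma 2.2(b).

Case (2): $p=1$. Now $B(z_j)$ may tend to zero, so we rescale the nonlinear part of $h_j$. Put
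$$\Delta_{ij}(t)=h_j((1+c_i)t)-h_j(t)-h_j(c_it)>0.$$
By the mean value theorem, $\Delta_{ij}(t)=h_j'(\zeta)\chi_{c_i}(t_jt)/t_j$ for some $\zeta\in[t,(1+c_i)t]$. Since $h_j'\to1$ locally uniformly on $(0,\infty)$, (5.3) yields
$$\Delta_{ij}(t)/\Delta_{ij}(1)\to t. \tag{5.4}$$

Let $\varepsilon_j=\Delta_{1j}(1)$, $K_j(t)=(h_j(t)-t)/\varepsilon_j$ and $G_j(t)=K_j(t)/t$. The function $K_j$ is convex and vanishes at $0$ and $1$. So $G_j$ is nondecreasing, $G_j(1)=0$, and
$$\frac{\Delta_{ij}(t)}{\varepsilon_jt}=(1+c_i)G_j((1+c_i)t)-G_j(t)-c_iG_j(c_it)\ \ge\ G_j((1+c_i)t)-G_j(t)\ge0.$$
For $i=1$ the left side tends to $1$. Thus $G_j((1+c_1)^m)$ is bounded in $j$ for each integer $m$, and the $K_j$ are locally bounded on $(0,\infty)$.

Pass to a subsequence with $K_j(t)\to tG(t)$, where $G$ is continuous and nondecreasing. By (5.4),
$$(1+c_i)G((1+c_i)t)-G(t)-c_iG(c_it)=\mu_i$$
for constants $\mu_i$, with $\mu_1=1$.

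For $\sigma>1$, the nonnegative function $t(G(\sigma t)-G(t))$ therefore solves (3.1) for both pairs $(c_i,1+c_i)$. We apply Proposition 3.3 a second time. Its alternative (b) would give $c_2=c_1^4$ and $1+c_1=c_1^3$, that is, $c_1=\rho$, which is excluded. So this function is zero or a multiple of a power, and the exponent must be $1$. It follows that $G(\sigma t)=G(\sigma)+G(t)$. Hence $G(t)=\kappa\ln t$, and $\kappa>0$ because $\mu_1=1$.

Consequently $K_j'(t)\to\kappa(1+\ln t)$. The functions $q_j(t)=tK_j'(t)-K_j(t)$ are nondecreasing and vanish at $0$, so they tend to $\kappa t$ uniformly on $[0,1]$. From (2.2) and $h_j(a_j)+h_j(b_j)=h_j(1)$, we obtain
$$\frac{E(z_j)}{t_jB(z_j)}=\frac{q_j(a_j)+q_j(b_j)-q_j(1)}{K_j'(1)-K_j'(\min\{a_j,b_j\})}.$$
Since $a_j+b_j\to1$, the numerator tends to zero. The denominator is eventually at least $K_j'(1)-K_j'(2/3)$, which tends to $\kappa\ln(3/2)>0$. This proves (ii).

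(ii) ⇒ (iii). We adapt the usual argument [8, 15] by scaling the rows. Dividing row $i$ of (5.1) by $\alpha_i+\beta_i<0$ gives the matrix
$$W=D+(\mathrm{Id}-D)F'(x),$$
where $D$ is diagonal with entries $d_i=\alpha_i/(\alpha_i+\beta_i)\in[0,1]$. Put $z_i^*=(x_i^*,F_i(x^*))$. For $i\notin J$, the function $B$ is bounded away from zero near $z_i^*$. By (2.1), as $x\to x^*$ we have $d_i\to0$ for $i\in I$, and $d_i\to1$ for $i\notin I\cup J$.

Let $y$ lie in the kernel of a limit of such matrices. Then $y_i=0$ outside $I\cup J$, $(My)_I=0$, and $y_i(My)_i\le0$ for $i\in J$. Here $(My)_J$ is the Schur complement applied to $y_J$. The P-matrix property gives $y_J=0$, and then $y_I=0$. Hence $W^{-1}$ exists and is uniformly bounded near $x^*$.

Finally,
$$[W(x^+-x^*)]_i=\frac{\langle(\alpha_i,\beta_i),z_i-z_i^*\rangle-\phi_h(z_i)}{\alpha_i+\beta_i}+o(\|x-x^*\|), \tag{5.5}$$
where the last term comes from the Taylor remainder of $F_i$. For $i\notin J$, the fraction is $o(\|x-x^*\|)$ by Lemma 2.1(c). For $i\in J$, it is zero if $z_i=0$, and otherwise has modulus at most $|E(z_i)|/B(z_i)$. So (ii) gives (iii).

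(iii) ⇒ (i). Take $F(x)=c_ix$. □

The tests can also certify an order of convergence.

**Proposition 5.2.** *In the setting of Proposition 5.1, suppose (i) holds and $N_c(x)=O(x^2)$ as $x\downarrow0$ for one $c\ge1$. Then, for some $C>0$ and $p>1$,*
$$h'(t)=Ct^{p-1}(1+O(t))\qquad(t\downarrow0).$$
*If moreover $h'$ is locally Lipschitz on $(0,\infty)$ and $F'$ is locally Lipschitz, then the estimate in (iii) improves to $O(\|x-x^*\|^{\min\{p,2\}})$.*

*Proof.* Integrating $x\chi_c'/\chi_c=1+O(x)$ shows that $s(x)=S_h(x,cx)$ satisfies $s'(x)=\lambda+O(x)$ for some $\lambda<1+c$. By the previous proof, all limits of $h$ are powers. They therefore all equal $t^p$, where $1+c^p=\lambda^p$. In particular $\lambda>c$ and $p>1$.

Put $U(t)=h'(t)/t^{p-1}$. Convergence of derivatives gives $U(\tau t)/U(t)\to1$ as $t\downarrow0$, locally uniformly in $\tau>0$. Differentiating $h(s(x))=h(x)+h(cx)$ gives
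$$U(s(x))=e^{O(x)}\big(\lambda^{-p}U(x)+(1-\lambda^{-p})U(cx)\big).$$
Hence there are $A,\delta>0$ such that each small $t=s(x)$ has a point $t'\in\{x,cx\}$ with
$$\delta\le t'/t\le1-\delta,\qquad U(t)\le e^{At}U(t').$$

Iterate this choice. Every smaller positive number lies within a factor $1/\delta$ of one of the resulting points, so
$$U(t)\le e^{At/\delta}\liminf_{y\downarrow0}U(y).$$
Choosing the point with the smaller value of $U$ at each step gives $U(t)\ge e^{-At/\delta}\limsup_{y\downarrow0}U(y)$ in the same way. Thus $U(t)=C(1+O(t))$ with $0<C<\infty$.

It follows that $th'(t)=ph(t)(1+O(t))$, and so $E(z)=O(\|z\|^2)$. By Lemma 2.2(b), $B$ is bounded away from zero near the origin. Near a point $(a^*,0)$ with $a^*>0$, both $S-a$ and $\alpha$ are $O(|b|^p)$. There the numerator in (5.5) equals
$$\alpha(a-a^*)+(a-S)+|b|h'(|b|)/h'(S)=O(|b|^p).$$
The other half-axis is symmetric, and the Taylor remainder in (5.5) is now quadratic. □

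The following examples show that none of the restrictions on the slopes in Proposition 5.1, nor the doubling condition, can be dropped.

**Example 5.3.** For the generators of Example 3.5, $N_c(x)/x$ is periodic in $\ln x$. So the test $c$ is passed exactly when $N_c\equiv0$, that is, when $c\in L_h$. Hence no single test suffices, and neither does any pair $(c,c^4)$ with $1<c<\rho$. For such a pair, Newton's method solves both test problems in one step, yet every other test fails.

**Example 5.4.** The pair $(\rho,\rho^4)$ does not suffice either. For small $\varepsilon>0$, put
$$\ell(t)=\ln t+\varepsilon\sin\frac{2\pi\ln t}{\ln\rho},\qquad \omega(t)=t\ell'(t)>0,$$
and let $h(t)=-t/\ell(t)$ near $0$. Then
$$th'(t)-h(t)=\frac{t\omega(t)}{\ell(t)^2},\qquad th''(t)=\frac{\omega(t)+t\omega'(t)+o(1)}{\ln^2t}\asymp\frac1{\ln^2t}.$$
So $h$ extends to a doubling member of $\mathcal H$. Its only limit is $w(t)=t$, and thus $S=S_h(x,cx)\sim(1+c)x$. It follows that
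$$h'(S)\chi_c'(x)=h'(S)-h'(x)+c\big(h'(S)-h'(cx)\big)\asymp\frac1{\ln^2x},$$
$$h'(S)E(x,cx)=\frac{x}{\ln^2x}\Big(\omega(x)+c\,\omega(cx)-(1+c)\,\omega((1+c)x)+o(1)\Big).$$
By (5.2) and periodicity, the test $c$ is passed exactly when $t\omega(t)$ solves (3.1) with $\lambda=1+c$. By Lemmas 3.1 and 3.2, this happens exactly for $c\in\{\rho,\rho^4\}$.

**Example 5.5.** The non-doubling generator of Example 4.4 passes every test $c\ge r^2$. Indeed, let $t=cx\in[r^{-m-1},r^{-m}]$ and $S=S_h(x,t)$. By (4.4) and convexity, $S/t\le1+m^{-2}$ and $h'(x)/h'(t)\le1/m$. The series gives $yh''(y)/h'(y)=O(m)$ for almost every $y\in[t,S]$, so $h'(S)/h'(t)\to1$. Hence $E(x,cx)=o(x)$ and $B(x,cx)\to1$.

On the other hand, for $\tau>1$ close to $1$, (4.5) gives $r^mE(\tau r^{-m},\tau r^{-m})\to\sqrt2-1$. By (5.2), the test $1$ fails.

**Remark 5.6.** Semismoothness is neither sufficient nor necessary for (iii). The generator $e^t-1$ of the function $\phi_{\ln-\mathrm{sum}}$ in [13] satisfies (4.1). However, $\chi_c$ is analytic with leading term $cx^2$, so $N_c(x)\sim x/2$.

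Conversely, take $h\in\mathcal H$ with $th'(t)/h(t)=3+\sin\ln\ln(1/t)$ near $0$. Its limits are exactly the powers $t^p$ with $2\le p\le4$. So (ii) holds by Lemma 2.2(b), while $D_h=\emptyset$.

## 6. Conclusion

For a doubling generator in $\mathcal H$, two rays decide linearity, semismoothness and the superlinearity of Newton steps at R-regular solutions, except for certain pairs of slopes $(c,c^4)$. Three rays always suffice. In particular, the two problems $F(x)=x$ and $F(x)=2x$ certify such a generator in every dimension.

All our statements about Newton's method are local. We have not determined which non-doubling generators satisfy Proposition 5.1(iii), nor when the weighted functions of [13] are semismooth for nonsmooth weights.
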